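# Effective Temperature and the Exact Sample Complexity of Smooth Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth variants of Q-learning replace the maximum in the Bellman update by a regularized backup, partly to reduce overestimation. Stability arguments based on $\infty$-norm contraction treat all these backups alike. This paper shows that their sample complexities differ, and determines the sample complexity of every convex backup within bounded distance of the maximum. We attach to each backup $h$ an *effective temperature* $\lambda_h$, which measures how fast the probability of an action can grow relative to its size. Consider $n$ state–action pairs sampled independently and uniformly, a fixed number of actions, and horizon $H=1/(1-\gamma)$. Learning the fixed point to accuracy $\varepsilon$ takes $nH^3\varepsilon^{-2}(\ln n+\varepsilon/\lambda_h)$ samples, up to a constant rescaling of $H$. The upper bound comes from an exponential Lyapunov certificate. The lower bound holds for every deterministic step-size schedule and weighted average of the iterates. As a consequence, the optimal rate $H^3$ is attained if and only if the regularizer is a positive multiple of negative Shannon entropy plus a convex function. Sparsemax has rate $H^{7/2}$, and Tsallis regularizers realize every exponent between 3 and 4. When the target is the unregularized optimal Q-function, we show with two actions that no temperature schedule for the mellowmax or Boltzmann operator improves on the rate $H^4/\varepsilon^2$ of standard Q-learning.

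## 1 Introduction

Q-learning (Watkins and Dayan, 1992) is the basic model-free algorithm of reinforcement learning (RL). Its update takes a maximum of noisy estimates, and the resulting overestimation has a known price. With $H=1/(1-\gamma)$, Q-learning needs about $H^4/\varepsilon^2$ samples per state–action pair (Li et al., 2024), whereas the statistical limit is about $H^3/\varepsilon^2$ (Azar et al., 2013).

A common response is to smooth the maximum. Proposed replacements include log-sum-exp (LSE) (Fox et al., 2016; Haarnoja et al., 2017), mellowmax (Asadi and Littman, 2017), Boltzmann softmax (Song et al., 2019; Pan et al., 2020), and sparsemax (Martins and Astudillo, 2016; K. Lee et al., 2018). Lee and Na (2024) gave one polynomial Lyapunov certificate for the ordinary differential equation (ODE) models of several such variants. It yields almost-sure convergence for the max, LSE, and mellowmax operators, and convergence to an error set for the Boltzmann operator.

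That analysis gives the same decay rate for every non-expansive operator. It therefore leaves open whether smoothing makes learning faster, and which smoothing should be used. This paper answers both questions in terms of worst-case sample complexity.

The main idea is to compare the curvature of the backup in each coordinate with the probability of the corresponding action. An action that is rarely selected can carry a large variance without shortening the horizon over which errors accumulate. Curvature at such an action therefore produces much more bias than curvature at a frequent action. The effective temperature records this ratio, and ignores effects too small to matter over $H$ steps.

The paper makes four contributions.

1. **An exponential Lyapunov certificate for regularized backups.** We bound the exponential moments of the stochastic iterates in terms of the effective temperature (Theorem 1).

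2. **The sample complexity of every regularized backup.** We prove a matching lower bound for each individual operator, so the certificate gives the right order in every case (Theorem 2).

3. **A characterization of the optimal backups.** The rate $H^3$ is attained exactly when the regularizer is strongly convex relative to Shannon entropy (Theorem 3). A Lipschitz gradient guarantees only $H^{7/2}$, and every exponent in $[3,4]$ occurs (Corollary 1).

4. **A limit on annealing.** For learning the unregularized optimal Q-function, the hard maximum is optimal within a class of time-varying two-action backups. This class contains all Boltzmann and mellowmax schedules (Theorem 4).

### 1.1 Related work

**Smooth Q-learning algorithms:** Littman and Szepesvári (1996) proved convergence for non-expansive backups, and Geist et al. (2019) developed the convex-duality description of regularized Bellman operators used here. Jeong and Lee (2024) proved finite-time upper bounds for the LSE and Boltzmann variants. Grill et al. (2019) exploited smoothness in a planning algorithm, and Liu (2026) studied the model-based estimator under Kullback–Leibler (KL) regularization. These works do not give matching bounds for Q-learning as a function of its backup.

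**Sample complexity of Q-learning:** The closest result is that of Li et al. (2024). They determined the complexity of the hard maximum up to logarithms, for constant and rescaled linear step-sizes; see Y. Chen et al. (2026) for a recent account. Variance reduction attains $H^3$ by changing the algorithm (Wainwright, 2019). Our hard instances use a state with a long self-loop, following Azar et al. (2013) and Li et al. (2024). The new element is to tune the variance of one action to the local geometry of the operator.

**Lyapunov functions and relative curvature:** Smooth surrogates of the $\infty$-norm appear in Z. Chen et al. (2020) and Lee and Na (2024). Exponential transforms of values come from risk-sensitive control (Howard and Matheson, 1972). With zero slack, our condition on the backup is a finite-difference form of the *differential consistency* that Abernethy et al. (2015) introduced for bandits. The condition in Theorem 3 is relative strong convexity in the sense of Lu et al. (2018). Those papers use these conditions as sufficient conditions. Here they turn out to be necessary as well.

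## 2 Preliminaries

### 2.1 Markov decision process

A Markov decision process (MDP) has a finite state space $\mathcal S$ with $|\mathcal S|\ge3$, actions $\{1,\dots,m\}$ with $m\ge2$, transition probabilities $P(s'\mid s,a)$, rewards $r(s,a,s')\in[0,1]$, and discount factor $\gamma\in(0,1)$. We write $n=m|\mathcal S|$ and $H=1/(1-\gamma)$. The optimal Q-function is $Q^*$. The probability simplex in $\mathbb R^m$ is $\Delta$, the standard basis vectors are $e_a$, and $x^\pm=\max\{\pm x,0\}$.

### 2.2 Definitions

**Definition 1 (Regularized backup).** A regularized backup is a convex function $h:\mathbb R^m\to\mathbb R$ with $h(0)=0$ such that, for some $B\ge0$,
$$\max_a q_a-B\le h(q)\le\max_a q_a\qquad\text{for all }q.$$

The convex conjugate $\Omega$ of $h$ is called its regularizer. It is finite exactly on $\Delta$, where $0\le\Omega\le B$, and
$$h(q)=\max_{\pi\in\Delta}\{\pi^\top q-\Omega(\pi)\}.$$
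The maximizers form the subdifferential $\partial h(q)$, and we regard them as the policies selected at $q$. It follows that $h$ is monotone and that $h(q+c\mathbf 1)=h(q)+c$. For $\pi\in\partial h(q)$ we have $h(q)\le\pi^\top q$, and hence
$$\sum_b\pi_b\big(\max_a q_a-q_b\big)\le B,\qquad\sum_b\pi_b|q_b-h(q)|\le2B.\tag{1}$$

The main examples are the following, where $\tau>0$ is the nominal temperature.

- The maximum has $\Omega=0$.
- Mellowmax, $h(q)=\tau\ln(m^{-1}\sum_ae^{q_a/\tau})$, has $\Omega(\pi)=\tau\sum_a\pi_a\ln(m\pi_a)$.
- The Tsallis backup of index $\omega>1$ has $\Omega(\pi)=\frac\tau\omega(\sum_a\pi_a^\omega-m^{1-\omega})$. The case $\omega=2$ is sparsemax.

Adding a constant $c$ to $h$ amounts to shifting the Q-table by $\gamma Hc$. Thus LSE is covered by mellowmax.

Let $Q^h\in[0,H]^n$ be the unique solution of
$$Q^h(s,a)=\mathbb E\big[r(s,a,s')+\gamma V^h(s')\big],\qquad V^h(s)=h(Q^h(s,\cdot)).$$

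**Definition 2 (Effective temperature).** Let $\eta\ge0$ and $R>0$. A number $\lambda\in(0,1]$ is *$(\eta,R)$-admissible* if
$$\pi'_a-\pi_a\le\frac t\lambda\,\pi_a+\frac\eta t\tag{2}$$
for every $a$, every $\|q\|_\infty\le R$, every $0<t\le\lambda$, and all $\pi\in\partial h(q)$ and $\pi'\in\partial h(q+te_a)$. The effective temperature $\lambda_h(\varepsilon,H)$ is the supremum of the $(\varepsilon/H,H)$-admissible numbers.

For smooth $h$ and $\eta=0$, the infinitesimal form of (2) is $\partial\pi_a/\partial q_a\le\pi_a/\lambda$. The slack $\eta=\varepsilon/H$ disregards violations that change one backup by less than $\varepsilon/H$.

**Lemma 1 (Basic properties).**

1. Admissibility is preserved when $\lambda$ or $R$ decreases, or when $\eta$ increases. In particular, $\lambda_h(\varepsilon,H)$ is nonincreasing in $H$.
2. If $0<\varepsilon\le1\le H$, then $\varepsilon/H\le\lambda_h(\varepsilon,H)\le\varepsilon/H+6B$.
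3. If in addition $\nabla h$ is $(1/\tau)$-Lipschitz with $\tau\le1$, then $\lambda_h(\varepsilon,H)\ge\sqrt{\tau\varepsilon/H}$.

Appendix A contains the proof.

### 2.3 Q-learning and its smooth variants

We use the asynchronous recursion and sampling model of Lee and Na (2024).

> **Algorithm 1.** Start from $Q_0\in[0,H]^n$. At step $k$, draw $(s_k,a_k)\sim d$ and $s_k'\sim P(\cdot\mid s_k,a_k)$, independently of the past. Set
> $$Q_{k+1}(s_k,a_k)=(1-\alpha_k)Q_k(s_k,a_k)+\alpha_k\big[r(s_k,a_k,s_k')+\gamma h(Q_k(s_k',\cdot))\big]$$
> and leave the other entries unchanged.

All iterates remain in $[0,H]^n$. We write $d_{\min}=\min_{s,a}d(s,a)>0$.

A *schedule of length $T$* consists of deterministic step-sizes $\alpha_0,\dots,\alpha_{T-1}\in[0,1]$ and deterministic weights $c_0,\dots,c_T\ge0$ summing to one. Its output is $\widehat Q=\sum_kc_kQ_k$. This includes the last iterate and Polyak–Ruppert averages.

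The sample complexity $N_h(\varepsilon,H,n)$ is the least length of a schedule that achieves
$$\mathbb E\|\widehat Q-Q^h\|_\infty\le\varepsilon$$
under uniform sampling, for every MDP with the given parameters and every initial table. The schedule may depend on $h$, $\varepsilon$, $H$, and $n$.

## 3 An exponential Lyapunov certificate

Condition (2) is local and concerns one coordinate at a time. Our first result turns it into a global comparison with a weighted LSE operator.

**Lemma 2 (LSE majorant).** Let $\lambda$ be $(\eta,3mH)$-admissible and let $\theta\ge4m/\lambda$. For all $u,x\in[0,H]^m$ and $\pi\in\partial h(u)$,
$$h(x)\le h(u)+\eta+\frac1\theta\ln\sum_a\Big(\pi_a+\frac{\theta\eta}m\Big)e^{\theta(x_a-u_a)}.$$

Appendix B contains the proof. We apply the lemma to the Lyapunov function
$$W_\theta(x)=\sum_{i=1}^n\cosh(\theta x_i)=n+\sum_{p\ge1}\frac{\theta^{2p}}{(2p)!}\|x\|_{2p}^{2p},$$
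which sums unweighted versions of the polynomials of Lee and Na over all degrees.

**Theorem 1 (Exponential certificate).** Let $\lambda$ be $(\eta,3mH)$-admissible and let $\theta\ge4m/\lambda$. Run Algorithm 1 with a constant step-size $0<\alpha\le1/(2\theta H)$, and put
$$b_k=\Big(1-\frac{\alpha d_{\min}}{2H}\Big)^k\|Q_0-Q^h\|_\infty.$$
Then, for every $k\ge0$,
$$\mathbb E\,W_\theta(Q_k-Q^h)\le n\exp\big(\theta\,[\,b_k+2\theta\alpha H^2+2\eta H\,]\big),$$
and consequently
$$\mathbb E\|Q_k-Q^h\|_\infty\le b_k+2\theta\alpha H^2+2\eta H+\frac{\ln(2n)}\theta.\tag{3}$$

Appendix C contains the proof. The operator enters (3) only through the constraint on $\theta$. A low effective temperature forces a large $\theta$, which in turn forces a small step-size.

## 4 Sample complexity of regularized Q-learning

The main result shows that this constraint reflects the true behavior of the algorithm. For given $\varepsilon$ and $n$, define
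$$\Psi_h(H)=\frac{nH^3}{\varepsilon^2}\left(\ln n+\frac{\varepsilon}{\lambda_h(\varepsilon,H)}\right).$$

**Theorem 2 (Exact sample complexity).** There are constants $C$ and $H_0$, depending only on $m$ and an upper bound on $B$, with the following property. For every regularized backup $h$, every $n$, every $H\ge H_0$, and every $\varepsilon\in(0,1]$,
$$\Psi_h(H/C)\ \le\ N_h(\varepsilon,H,n)\ \le\ \Psi_h(CH).$$
The upper bound is attained by the last iterate. It also holds for nonuniform sampling, with the leading factor $n$ replaced by $1/d_{\min}$.

Appendix D contains the proof. The first term of $\Psi_h$ is necessary for every estimator. The second is the cost of overestimation. To prove that it is necessary, we convert an arbitrary violation of (2) into a three-state MDP on which Q-learning drifts upward, even when it starts at the exact solution.

Theorem 2 reduces the choice of a backup to a question in convex analysis, which has the following answer.

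**Theorem 3 (Optimal backups).** Fix a regularized backup $h$, together with $n$ and $\varepsilon\in(0,1]$. The following statements are equivalent.

1. $N_h(\varepsilon,H,n)=O(H^3)$ as $H\to\infty$.
2. $\inf_H\lambda_h(\varepsilon,H)>0$.
3. For some $\tau>0$, the function $\Omega(\pi)-\tau\sum_a\pi_a\ln\pi_a$ is convex on $\Delta$.

If the third statement holds, then $\lambda_h\ge\min\{\tau/2,1\}$, and every policy selected by $h$ has full support.

Appendix E contains the proof. In particular, a backup that can assign probability zero to an action never has the optimal dependence on the horizon. The next result quantifies the loss.

**Corollary 1 (Horizon exponents).** Let $m\ge3$, $H\ge H_0$, $\varepsilon\in(0,1]$, and $\varepsilon/H\le\tau\le1$. Up to factors depending only on $m$ and $\omega$,
$$N_h(\varepsilon,H,n)\asymp n\left(\frac{H^3\ln n}{\varepsilon^2}+X_h\right),$$
where $X_h$ is given by the following table.

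| Backup | Order of $\lambda_h$ | $X_h$ |
|---|---|---|
| Mellowmax, LSE | $\tau$ | $H^3\,\tau^{-1}\varepsilon^{-1}$ |
| Sparsemax | $(\tau\varepsilon/H)^{1/2}$ | $H^{7/2}\,\tau^{-1/2}\varepsilon^{-3/2}$ |
| Tsallis, index $\omega>1$ | $\tau^{1/\omega}(\varepsilon/H)^{1-1/\omega}$ | $H^{4-1/\omega}\,\tau^{-1/\omega}\varepsilon^{-2+1/\omega}$ |
| Maximum | $\varepsilon/H$ | $H^4\,\varepsilon^{-2}$ |

Appendix F contains the proof. At fixed accuracy and temperature, every horizon exponent in $[3,4]$ occurs. By Lemma 1, the sparsemax exponent $7/2$ is the largest possible for a backup with a Lipschitz gradient. Sparsemax and mellowmax have smoothness constants of the same order, so smoothness does not determine the sample complexity.

## 5 Annealed and Boltzmann backups

Suppose now that the target is $Q^*$. The usual bound $\|Q^h-Q^*\|_\infty\le\gamma HB$ guarantees accuracy $\varepsilon$ only when $B=O(\varepsilon/H)$. In that case Lemma 1 gives $\lambda_h\asymp\varepsilon/H$, and the gain from smoothing disappears.

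One might try to recover the gain by varying the temperature during the run, or by using the non-convex Boltzmann operator. To address both options, let $m=2$ and allow step $k$ to use any deterministic backup of the form
$$h_k(q)=\frac{q_1+q_2}2+g_k(q_1-q_2),\qquad0\le g_k(x)\le\frac{|x|}2,\qquad\frac{g_k(x)}x\text{ nondecreasing on }(0,\infty).\tag{4}$$
Such a backup lies between the mean and the maximum, and a larger lead does not reduce the weight of the first action. The class includes every symmetric regularized backup, every mixture of the mean and the maximum, and the Boltzmann operator, for which $g(x)=\frac x2\tanh\frac x{2\tau}$.

**Theorem 4 (No gain from annealing).** There are absolute constants $c,H_0>0$ with the following property. Let $m=2$, $H\ge H_0$, and $\varepsilon\in(0,1]$. Suppose that a schedule of length $T$ with backups (4) achieves $\mathbb E\|\widehat Q-Q^*\|_\infty\le\varepsilon$ under uniform sampling, for every MDP and every initial table. Then
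$$T\ge c\,nH^4/\varepsilon^2.$$

Appendix G contains the proof. Since the term $nH^3\ln n/\varepsilon^2$ is also unavoidable, Theorem 2 shows that the hard maximum is optimal in this class up to a constant factor.

## Conclusion

The sample complexity of Q-learning with a regularized backup is determined by the effective temperature of the operator. Regularizers that contain Shannon entropy are exactly those with the optimal dependence on the horizon, and Tsallis regularizers lose a fractional power of it. The gain concerns the regularized fixed point, and annealing does not transfer it to $Q^*$. These results assume independent sampling, deterministic schedules, and a worst-case initial table. The sharp dependence on the number of actions is not determined here.

# Appendix

We repeatedly use the following consequence of convexity: if $t>0$, $\pi\in\partial h(q)$, and $\pi'\in\partial h(q+te_a)$, then $\pi'_a\ge\pi_a$.

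## A Proof of Lemma 1

The first statement is immediate from (2).

For the second, put $\eta=\varepsilon/H$. If $t\le\eta$, the right side of (2) is at least one, so $\eta$ is admissible. Conversely, let $\lambda$ be admissible, and take $q=-\frac\lambda2e_a$ and $t=\lambda$. By (1), $\pi_a\le2B/\lambda$ and $1-\pi'_a\le2B/\lambda$. Condition (2) reads $\pi_a'\le2\pi_a+\eta/\lambda$. Together these inequalities give $\lambda\le6B+\eta$.

For the third, $\pi'_a-\pi_a\le t/\tau\le\eta/t$ whenever $t\le\sqrt{\tau\eta}$. ∎

## B Proof of Lemma 2

By Lemma 1 we may decrease $\lambda$ so that $\theta=4m/\lambda$. Let $f_a(t)=h(u+te_a)-h(u)$. We first show that
$$f_a(t)\le\frac{\lambda\pi_a}4\big(e^{4y}-1\big)+\eta\big(1+e^{4y}\big),\qquad y=t/\lambda,\quad t\le2mH.\tag{5}$$

For each $t$, choose a subgradient at $u+te_a$ and let $p(t)$ be its $a$th coordinate, with $p(0)=\pi_a$. The function $p$ is nondecreasing, and convexity gives $f_a(t)\le t\,p(t)$. All base points at which (2) is used below have norm at most $3mH$.

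*Case $-1/2\le y\le1$.* Apply (2) at $u$ if $t>0$, and at $u+te_a$ if $t<0$. In both cases $|p(t)-\pi_a|\le|y|\pi_a+\eta/|t|$, so
$$f_a(t)\le\lambda\pi_a(y+y^2)+\eta.$$
This also holds at $t=0$. Since $(1+2y)^2\le e^{4y}$ for $y\ge-1/2$, inequality (5) follows.

*Case $y<-1/2$.* Monotonicity and the first case give $f_a(t)\le f_a(-\lambda/2)\le-\lambda\pi_a/4+\eta$, which implies (5).

*Case $y>1$.* Condition (2) gives $\lambda p((j+1)\lambda)+\eta\le2(\lambda p(j\lambda)+\eta)$ for $0\le j<\lceil y\rceil$. Hence
$$f_a(t)\le t\,p(\lceil y\rceil\lambda)\le y\,2^{y+1}(\lambda\pi_a+\eta).$$
For $y\ge1$ we have $y2^{y+1}\le2\cdot4^y\le(e^{4y}-1)/4$, which proves (5).

Now put $w_a=\pi_a+\theta\eta/m$. For any $z$ with $\max_az_a\le2H$, convexity and (5) give
$$h(u+z)-h(u)\le\frac1m\sum_af_a(mz_a)\le\frac1\theta\Big(\sum_aw_ae^{\theta z_a}-1\Big)+\eta.$$
Take $z=x-u-c\mathbf 1$ with $c=\theta^{-1}\ln\sum_aw_ae^{\theta(x_a-u_a)}$. Since $\sum_aw_a\ge1$, we have $c\ge-H$ and thus $\max_az_a\le2H$. The term in parentheses vanishes, so $h(x)-c-h(u)\le\eta$. ∎

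## C Proof of Theorem 1

Fix $\sigma\in\{\theta,-\theta\}$ and define
$$\kappa=\sigma\alpha,\qquad\psi(x)=\kappa^{-1}\ln(1+\kappa x)\quad(0\le x\le H),\qquad\zeta=\theta\alpha H^2.$$
We have $|\kappa|H\le1/2$, and $|\ln(1+y)-y|\le y^2$ for $|y|\le1/2$. Therefore $|\psi(x)-x|\le\zeta$. The function $\sigma\psi$ is concave. We apply $\psi$ to vectors coordinatewise.

**Lemma 3 (Transformed Bellman inequalities).** For $q\in[0,H]^m$, $v\in[0,H]$, and $r\in[0,1]$,
$$\sigma h(\psi(q))\le\sigma\psi(h(q)),\qquad\sigma\big(r+\gamma\psi(v)\big)\le\sigma\psi(r+\gamma v)+\theta\zeta/H.$$

*Proof.* For the first inequality, let $v=h(q)$. Concavity gives $\sigma\psi(q_a)\le\sigma[\psi(v)+\psi'(v)(q_a-v)]$. Monotonicity and translation equivariance of $h$ then give
$$\sigma h(\psi(q))\le\sigma\psi(v)+\sigma h\big(\psi'(v)(q-v\mathbf 1)\big).$$
The convex function $x\mapsto h(x(q-v\mathbf 1))$ vanishes at $0$ and $1$. It is thus nonpositive on $[0,1]$ and nonnegative on $[1,\infty)$. Moreover, $\psi'(v)\in(0,1]$ if $\sigma>0$, and $\psi'(v)\ge1$ if $\sigma<0$. The last term is therefore nonpositive in both cases.

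For the second inequality, write $r+\gamma v=H^{-1}(rH)+\gamma v$. Apply concavity of $\sigma\psi$ and the bound $\sigma\psi(rH)\ge\sigma rH-\theta\zeta$. ∎

*Proof of Theorem 1.* Let $\ell_k=\theta(\zeta+2\eta H+b_k)$. We show by induction that every pair $i=(s,a)$ satisfies
$$\ln\mathbb E\,e^{\sigma Q_k(i)}\le\sigma\psi(Q^h(i))+\ell_k.\tag{6}$$
This holds at $k=0$. Assume that it holds at $k$.

Fix a state $s'$, and put $X=Q_k(s',\cdot)$ and $u=\psi(Q^h(s',\cdot))$. Let $\pi\in\partial h(u)$. If $\sigma>0$, then $u\in[0,H]^m$, and Lemma 2 gives
$$e^{\sigma(h(X)-h(u))}\le e^{\theta\eta}\sum_a(\pi_a+\theta\eta/m)\,e^{\sigma(X_a-u_a)}.$$
If $\sigma<0$, the same inequality follows from $h(X)\ge h(u)+\pi^\top(X-u)$ and convexity of the exponential. Take expectations, and use (6), $1+\theta\eta\le e^{\theta\eta}$, and Lemma 3. This yields
$$\ln\mathbb E\,e^{\sigma h(Q_k(s',\cdot))}\le\sigma\psi(V^h(s'))+\ell_k+2\theta\eta.$$

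Condition on the event that sample $k$ equals $(i,s')$, and let $r$ be its reward. This event is independent of $Q_k$. Hölder's inequality with weights $1-\alpha$, $\alpha\gamma$, and $\alpha/H$, followed by Lemma 3, gives
$$
\begin{aligned}
\ln\mathbb E\big[e^{\sigma Q_{k+1}(i)}\mid i,s'\big]
&\le(1-\alpha)\big[\sigma\psi(Q^h(i))+\ell_k\big]+\alpha\sigma r+\alpha\gamma\big[\sigma\psi(V^h(s'))+\ell_k+2\theta\eta\big]\\
&\le\sigma\psi(Q^h(i))+\ell_k-\frac{\alpha\theta b_k}H+\ln\frac{1+\kappa(r+\gamma V^h(s'))}{1+\kappa Q^h(i)}.
\end{aligned}
$$
By the Bellman equation, the last ratio has mean one over $s'\sim P(\cdot\mid i)$. If another pair is sampled, entry $i$ does not change. Hence
$$\mathbb E\,e^{\sigma Q_{k+1}(i)}\le e^{\sigma\psi(Q^h(i))+\ell_k}\Big(1-d(i)\big(1-e^{-\alpha\theta b_k/H}\big)\Big).$$
We have $\alpha\theta b_k/H\le1$, and $1-e^{-x}\ge x/2$ on $[0,1]$. The last factor is therefore at most $\exp(-\alpha\theta d_{\min}b_k/(2H))=e^{\ell_{k+1}-\ell_k}$. This proves (6).

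Since $|\psi(x)-x|\le\zeta$, inequality (6) implies $\mathbb E\,e^{\sigma(Q_k(i)-Q^h(i))}\le e^{\theta(b_k+2\zeta+2\eta H)}$. Averaging over the two signs and summing over $i$ gives the first claim. Inequality (3) follows from $e^{\theta\|x\|_\infty}\le2W_\theta(x)$ and Jensen's inequality. ∎

## D Proof of Theorem 2

We prove the upper bound, the statistical lower bound, and the overestimation lower bound separately. Throughout, $H$ is large enough that $\gamma\ge1/2$.

### D.1 Upper bound

**Lemma 4.** Some step-size sequence of length $O\big(\Psi_h(8mH)/(nd_{\min})\big)$ achieves $\mathbb E\|Q_T-Q^h\|_\infty\le\varepsilon$ for every MDP and initial table.

*Proof.* Let $\eta=\varepsilon/(8mH)$ and $\lambda=\frac12\lambda_h(\varepsilon,8mH)$. Then $\lambda$ is $(\eta,3mH)$-admissible. Put $I=\lceil\log_2(H/\varepsilon)\rceil$ and $\varepsilon_j=2^{I-j}\varepsilon$, so that $\varepsilon_0\ge H\ge\varepsilon_1$. In phase $j=1,\dots,I$, run $T_j$ steps of size $\alpha^{(j)}$, where
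$$\theta_j=\frac{4m}\lambda+\frac{4\ln(2n)}{\varepsilon_j},\qquad\alpha^{(j)}=\frac{\varepsilon_j}{8\theta_jH^2},\qquad T_j=\Big\lceil\frac{6H}{\alpha^{(j)}d_{\min}}\Big\rceil.$$

Theorem 1 applies conditionally on the table at the start of the phase. If the expected error at that time is at most $\varepsilon_{j-1}$, then (3) bounds the expected error at the end by
$$e^{-3}\varepsilon_{j-1}+\tfrac14\varepsilon_j+\tfrac14\varepsilon_j+\tfrac14\varepsilon_j\le\varepsilon_j.$$
The final error is thus at most $\varepsilon$. Summing two geometric series gives
$$\sum_jT_j=O\Big(\frac{H^3}{d_{\min}}\Big[\frac m{\lambda\varepsilon}+\frac{\ln(2n)}{\varepsilon^2}\Big]\Big).\qquad∎$$

### D.2 Statistical lower bound

Sampling is uniform from now on.

**Lemma 5.** Let $H\ge72$. Any estimator of $Q^h$ with expected error at most $\varepsilon$ on all MDPs needs $T\ge c_m\,nH^3\ln n/\varepsilon^2$ samples, where $c_m>0$ depends only on $m$.

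*Proof.* We use Theorem 2.5 of Tsybakov (2009). It concerns $M+1\ge3$ parameters at pairwise distance at least $2s$, whose laws satisfy $\mathrm{KL}(P_j\|P_0)\le a\ln M$ with $0<a<1/8$. It states that, under some $P_j$, any estimator has error at least $s$ with probability at least
$$\frac{\sqrt M}{1+\sqrt M}\Big(1-2a-\sqrt{2a/\ln M}\Big).$$
For $a=1/50$, this exceeds $1/3$.

Take one absorbing state with reward zero and $M=|\mathcal S|-1$ states with reward one. At each of the latter, every action stays with probability $x$ and otherwise moves to the absorbing state. The Q-values there are $1/(1-\gamma x)$ for every $h$.

Under $P_0$, let $x=\gamma$ at all $M$ states. Under $P_j$, lower $x$ at state $j$ by $\delta=72\varepsilon/H^2\le1/H$. This changes the value by at least $\delta H^2/12=6\varepsilon$. Bounding KL divergence by $\chi^2$ divergence gives
$$\mathrm{KL}(P_j\|P_0)\le\frac T{|\mathcal S|}\cdot\frac{\delta^2}{\gamma(1-\gamma)}\le\frac{2TH\delta^2}{|\mathcal S|}.$$
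If this is at most $(\ln M)/50$, the expected error exceeds $\varepsilon$ under some $P_j$. The claim follows from $n=m(M+1)$. ∎

### D.3 Two lemmas on arbitrary schedules

Let $\mathcal F_k$ be generated by the first $k$ samples. Put $\beta_k=\alpha_k/n\le1/6$ and $\Sigma_k=\sum_{j<k}\beta_j$. The *mass* of a set of indices is the sum of its $\beta_k$.

**Lemma 6 (Required mass).** Suppose that every backup used satisfies $h_k(q)\ge\pi^\top q$ for one fixed $\pi\in\Delta$. If the schedule has expected error at most $\varepsilon$ for all MDPs and initial tables, then
$$\sum_kc_k(H-\Sigma_k)^+\le\varepsilon.$$

*Proof.* Make every state absorbing with reward zero, and let $Q_0=H\mathbf 1$. The target is zero. The numbers $x_k=\mathbb E[\pi^\top Q_k(s,\cdot)]$ satisfy $x_{k+1}\ge(1-\beta_k/H)x_k$. Hence $x_k\ge(H-\Sigma_k)^+$, while $\sum_kc_kx_k\le\varepsilon$. ∎

A regularized backup satisfies the hypothesis with any $\pi\in\partial h(0)$.

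Suppose that $\Sigma_T\ge L\ge4$. Let $\mathcal W$ be the shortest final segment of $\{0,\dots,T-1\}$ with mass at least $L$. Its mass is at most $2L$, so
$$\prod_{k\in\mathcal W}(1-\rho\beta_k)\ge\frac12\qquad\text{for }0\le\rho\le\frac1{4L}.\tag{7}$$
Call $j$ *recent for $k$* if $j<k$ and $\sum_{j<i<k}\beta_i\le1/2$. In that case $\prod_{j<i<k}(1-\beta_i)\ge1/2$.

**Lemma 7 (Persistent noise).** Let $J,p>0$. For $k\in\mathcal W$, let $Z_k$ be $\mathcal F_k$-measurable with mean zero. Suppose that the following holds for every $j$ recent for $k$ and every past: there are two outcomes of sample $j$, each of probability at least $p/n$, for which the values of $\mathbb E[Z_k\mid\mathcal F_{j+1}]$ differ by at least $2\alpha_jJ$. Then there are numbers $\phi_k\in[0,1]$ such that
$$\sum_{k\in\mathcal W}\beta_k\phi_k\ge\frac L4,\qquad\mathbb EZ_k^+\ge\frac{\phi_kJ}{16}\min\Big\{p,\sqrt{\frac{pnL}{4T}}\Big\}.$$

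*Proof.* Let $\alpha_*=\min\{p,nL/(4T)\}$ and $z=J\sqrt{p\alpha_*}$, so that $z\ge J\alpha_*$. Call $j$ *large* if $\alpha_j\ge\alpha_*$. Let $\phi_k$ be the mass of the large indices that are recent for $k$. Then $\phi_k\le1/2+1/6\le1$.

The indices that are not large have mass at most $T\alpha_*/n\le L/4$. Those recent for $T$ have mass at most $1\le L/4$. The remaining indices $j\in\mathcal W$ therefore have mass at least $L/2$. For each of them, the indices $k<T$ for which $j$ is recent have mass greater than $1/2$. Exchanging the order of summation gives $\sum_{k\in\mathcal W}\beta_k\phi_k\ge L/4$.

Since $Z_k$ has mean zero, it remains to prove $\mathbb E|Z_k|\ge\phi_kz/8$. We may assume that $\mathbb E|Z_k|\le z/2$. The martingale $N_j=\mathbb E[Z_k\mid\mathcal F_j]$ then satisfies $N_0=0$ and $\mathbb P(|N_j|\le z)\ge1/2$.

Let $\Phi$ be the convex $C^1$ function with $\Phi(0)=\Phi'(0)=0$ and $\Phi''=\mathbf 1_{[-2z,2z]}$. It satisfies $\Phi(x)\le2z|x|$ and
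$$\Phi(x+y)-\Phi(x)-\Phi'(x)y\ge\tfrac12|y|\min\{|y|,z\}\qquad\text{for }|x|\le z.$$
Suppose that $j$ is large and recent for $k$. By hypothesis, $|N_{j+1}-N_j|\ge\alpha_jJ$ with conditional probability at least $p/n$. Therefore
$$\mathbb E\Phi(N_{j+1})-\mathbb E\Phi(N_j)\ge\frac12\cdot\frac pn\cdot\frac12\alpha_j\alpha_*J^2=\frac{\beta_jz^2}4.$$
For all other $j$, the left side is nonnegative. Summing over $j<k$ gives $2z\,\mathbb E|Z_k|\ge\phi_kz^2/4$. ∎

### D.4 Overestimation lower bound

Put $K=32(B+1)$, $L=H/K$, and $\eta=\varepsilon/L$.

**Lemma 8.** Let $L$ exceed a sufficiently large absolute constant. If $\lambda\le\varepsilon$ is not $(\eta,L)$-admissible, then
$$N_h(\varepsilon,H,n)\ge\frac{c\,nH^3}{K^2\lambda\varepsilon}$$
for an absolute constant $c>0$.

*Proof.* **Step 1: Localizing the violation.** Choose $q,a,t,\pi,\pi'$ violating (2), and put $\nu=\pi'_a-\pi_a$. Then $t\nu>\eta$. Since $t\le\lambda$, we also have $t\pi'_a/\lambda\le t\pi_a/\lambda+\nu<2\nu$.

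Divide the segment from $q$ to $q+te_a$ into $I=\lfloor\sqrt{t\nu/\eta}\rfloor\ge1$ equal parts, and choose subgradients at the new endpoints. On some part, the $a$th coordinate of the subgradient increases by at least $\nu/I$. On every part it is at most $\pi_a'$. Note that $\eta\le t\nu/I^2\le4\eta$.

Pass to that part, and subtract from its base point $q$ the vector $h(q)\mathbf 1$. Keeping the same letters, we have $\pi\in\partial h(q)$, $\pi'\in\partial h(q+te_a)$, $\nu=\pi'_a-\pi_a$, and
$$h(q)=0,\qquad\|q\|_\infty\le2(L+1),\qquad t\le\lambda,\qquad t\nu\ge\eta,\qquad t^2\pi_a'\le8\lambda\eta.\tag{8}$$
In particular, $\nu\ge\eta/\varepsilon=1/L$.

**Step 2: The MDP.** Set $p=\min\{1/4,\,1/(H\pi_a')\}$. By (8) and $t^2\le\lambda\varepsilon$,
$$p\ge\frac1H,\qquad p\ge\frac{t^2}{8K\lambda\varepsilon}.\tag{9}$$

Use a state $s$ with reward $1/2$, an absorbing state $\top$ with reward $1$, and an absorbing state $\bot$ with reward $0$. Any further states are absorbing with reward $0$. From $s$, action $b$ moves to $\top$ and $\bot$ with respective probabilities
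$$\frac{2q_b^+}{\gamma H}+p\,\mathbf 1_{\{b=a\}},\qquad\frac{2q_b^-}{\gamma H}+p\,\mathbf 1_{\{b=a\}},$$
and otherwise stays at $s$. These probabilities sum to at most $8(L+1)/H+1/2\le1$. Substitution in the Bellman equation shows that $Q^h(s,b)=H/2+q_b$ and $V^h(s)=H/2$.

Define
$$\rho_b=1-\gamma P(s\mid s,b)=\frac{1+2|q_b|}H+2\gamma p\,\mathbf 1_{\{b=a\}},\qquad\rho=\sum_b\pi_b\rho_b,\qquad\rho'=\sum_b\pi'_b\rho_b.$$
By (1) and $t\le1$, both $\sum_b\pi_b|q_b|$ and $\sum_b\pi_b'|q_b|$ are at most $2B+1$. Also, $p\pi_a\le p\pi_a'\le1/H$. Hence
$$0\le\rho,\rho'\le\frac{4B+5}H\le\frac1{4L}.$$

**Step 3: The bias recursion.** Start at $Q_0=Q^h$. The entries of the absorbing states never change. Let $Y_k=Q_k(s,\cdot)-Q^h(s,\cdot)$ and $u_k=h(q+Y_k)$. Then
$$\mathbb E[Y_{k+1}(b)\mid\mathcal F_k]=(1-\beta_k)Y_k(b)+\beta_k(1-\rho_b)u_k.$$
Introduce
$$M_k=\frac{\pi^\top Y_k}{1-\rho},\qquad S_k=\frac{\pi'^\top Y_k}{1-\rho'}-M_k,\qquad G_k=u_k-\pi^\top Y_k.$$
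These processes satisfy
$$\mathbb E[M_{k+1}\mid\mathcal F_k]=(1-\rho\beta_k)M_k+\beta_kG_k,\qquad\mathbb E[S_{k+1}\mid\mathcal F_k]=(1-\beta_k)S_k.\tag{10}$$

The subgradient inequality at $q$ gives $G_k\ge0$. The subgradient inequality at $q+te_a$, together with $h(q+te_a)\ge t\pi_a$, gives $u_k\ge\pi'^\top Y_k-t\nu$. Consequently,
$$G_k\ge\big[(1-\rho')S_k+(\rho-\rho')M_k-t\nu\big]^+.$$

Define $U_0=0$ and $U_{k+1}=(1-\rho\beta_k)U_k+\beta_kG_k$. The variable $U_{k+1}$ is nonnegative and $\mathcal F_k$-measurable. The process $M_k^0=M_k-U_k$ starts at zero and satisfies $\mathbb E[M^0_{k+1}\mid\mathcal F_k]=(1-\rho\beta_k)M_k^0$. Thus $\mathbb EM_k=\mathbb EU_k\ge0$. The variable
$$Z_k=(1-\rho')S_k+(\rho-\rho')M_k^0$$
has mean zero, and
$$\mathbb EG_k\ge\mathbb EZ_k^+-\frac{\mathbb EM_k}{4L}-t\nu.\tag{11}$$

**Step 4: Accuracy bounds the noise from above.** Consider a schedule with expected error at most $\varepsilon$ for all MDPs and initial tables. It satisfies $\sum_kc_k\mathbb EM_k\le2\varepsilon$. By Lemma 6, some index $k$ has $(H-\Sigma_k)^++\mathbb EM_k\le3\varepsilon$. It suffices to bound this index from below, so we now call it $T$.

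Both summands are nonnegative, so $\Sigma_T\ge H-3\ge L$ and $\mathbb EM_T\le3\varepsilon$. Form the window $\mathcal W$. By (7), (10), and $G_k\ge0$,
$$\mathbb EM_k\le6\varepsilon\quad(k\in\mathcal W),\qquad\sum_{k\in\mathcal W}\beta_k\mathbb EG_k\le6\varepsilon.$$
Substitute these bounds into (11), and use $\varepsilon=L\eta\le Lt\nu$. We obtain
$$\sum_{k\in\mathcal W}\beta_k\,\mathbb EZ_k^+\le12Lt\nu.\tag{12}$$

**Step 5: A short run bounds the noise from below.** Let $j$ be recent for $k$. Put $\mu=\prod_{j<i<k}(1-\beta_i)$ and $\tilde\mu=\prod_{j<i<k}(1-\rho\beta_i)$, so that $1/2\le\mu\le\tilde\mu\le1$. Then
$$\mathbb E[Z_k\mid\mathcal F_{j+1}]=(1-\rho')\mu S_{j+1}+(\rho-\rho')\tilde\mu M^0_{j+1}.$$

The outcomes $(s,a,\top)$ and $(s,a,\bot)$ of sample $j$ each have probability at least $p/n$. They give the same $U_{j+1}$, and values of $Y_{j+1}$ that differ by $\alpha_j\gamma He_a$. The corresponding conditional expectations therefore differ by
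$$\alpha_j\gamma H\Big[\mu\nu+(\tilde\mu-\mu)\frac{(\rho-\rho')\pi_a}{1-\rho}\Big]\ge\alpha_j\gamma H\Big[\frac\nu2-\frac1{4L}\Big]\ge\frac{\alpha_jH\nu}8.$$
Lemma 7 applies with $J=H\nu/16$. Comparing its conclusion with (12) gives, for an absolute constant $C_1$,
$$\min\Big\{pH,\ H\sqrt{\frac{pnL}{4T}}\Big\}\le C_1t.$$

By (9) and $\lambda\varepsilon\le1$, we have $pH\ge\sqrt{pH}\ge t\sqrt{L/8}$, which exceeds $C_1t$ when $L>8C_1^2$. The second term must therefore be at most $C_1t$. Using (9) again,
$$T\ge\frac{pnLH^2}{4C_1^2t^2}\ge\frac{nH^3}{32C_1^2K^2\lambda\varepsilon}.\qquad∎$$

*Proof of Theorem 2.* If $\lambda_h(\varepsilon,H/K)<\varepsilon$, let $\lambda$ decrease to this value in Lemma 8. Otherwise $\varepsilon/\lambda_h(\varepsilon,H/K)\le1\le\ln n$. In either case, combining with Lemma 5 gives $N_h\ge c'\Psi_h(H/K)$, where $c'>0$ depends only on $m$ and $B$. Lemma 4 gives $N_h\le C'\Psi_h(8mH)$ and its nonuniform counterpart. By Lemma 1, $\Psi_h(xH)\ge x^3\Psi_h(H)$ for $x\ge1$. Both multiplicative constants can therefore be absorbed into the argument of $\Psi_h$. ∎

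## E Proof of Theorem 3

The first two statements are equivalent by Theorem 2 and the monotonicity of $\lambda_h$ in $H$. Write $\mathcal E(\pi)=\sum_a\pi_a\ln\pi_a$. Its Bregman divergence on $\Delta$ is the KL divergence.

*The second statement implies the third.* Fix $0<\lambda<\inf_H\lambda_h(\varepsilon,H)$. Letting $H\to\infty$ in (2) shows that $\lambda$ is $(0,R)$-admissible for every $R$. Put $\theta=4m/\lambda$. Lemma 2 holds for every $H$, so translation equivariance gives
$$h(x)\le h(u)+\theta^{-1}\ln\sum_a\pi_ae^{\theta(x_a-u_a)}\qquad\text{for all }u,x\in\mathbb R^m,\ \pi\in\partial h(u).$$

Let $\pi,\pi'$ lie in the relative interior of $\Delta$. A proper convex function has a subgradient at each point in the relative interior of its domain (Rockafellar, 1970, Theorem 23.4). Choose $u\in\partial\Omega(\pi)$, so that $\pi\in\partial h(u)$. For $x_a=u_a+\theta^{-1}\ln(\pi'_a/\pi_a)$, the display gives $h(x)\le h(u)$. Therefore
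$$\Omega(\pi')\ge\pi'^\top x-h(x)\ge\Omega(\pi)+u^\top(\pi'-\pi)+\theta^{-1}\mathrm{KL}(\pi'\|\pi).$$

Thus $\Omega-\theta^{-1}\mathcal E$ has a supporting affine function at every point of the relative interior, and is convex there. A closed convex function that is finite on a polytope is continuous on it (Rockafellar, 1970, Theorem 10.2). Hence $\Omega$ is continuous on $\Delta$, and the convexity extends to the boundary.

*The third statement implies the second.* Let $\pi\in\partial h(q)$ and $\pi'\in\Delta$. Compare the objective at $\pi$ with its value at $(1-x)\pi+x\pi'$. Use convexity of $\Omega-\tau\mathcal E$, divide by $x$, and let $x\downarrow0$. This gives
$$\pi^\top q-\Omega(\pi)\ge\pi'^\top q-\Omega(\pi')+\tau\,\mathrm{KL}(\pi'\|\pi).$$
Since $\Omega$ is finite on $\Delta$, the policy $\pi$ has full support.

Now take $\pi'\in\partial h(q+te_a)$, and add the corresponding inequality at $q+te_a$. We obtain
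$$t(\pi_a'-\pi_a)\ge\tau\sum_b(\pi_b'-\pi_b)\ln\frac{\pi_b'}{\pi_b}\ge\tau(\pi_a'-\pi_a)\ln\frac{\pi_a'}{\pi_a}.$$
Hence $\pi_a'\le e^{t/\tau}\pi_a\le(1+2t/\tau)\pi_a$ for $t\le\tau/2$. It follows that $\min\{\tau/2,1\}$ is $(0,R)$-admissible for every $R$. ∎

## F Proof of Corollary 1

We estimate $\lambda_h(\varepsilon,H)$ for all $H\ge1$ and $\tau\le1$, writing $\eta=\varepsilon/H$. Lemma 1 gives $\lambda_h=\eta$ for the maximum. For mellowmax, Lemma 1 and Theorem 3 give
$$\max\{\eta,\tau/2\}\le\lambda_h\le\eta+6\tau\ln m.$$

For the Tsallis backup we show that
$$\lambda_h\asymp\eta+\tau^{1/\omega}\eta^{1-1/\omega}.$$
Since $B\le\tau$, Lemma 1 settles the case $\eta\ge\tau$. Assume $\eta<\tau$, and put $\xi=1/(\omega-1)$. The optimality conditions give
$$\pi_b=\big((q_b-\mu)^+/\tau\big)^\xi,$$
where the normalizing constant $\mu$ is nondecreasing in each coordinate of $q$.

*Lower bound.* Choose $C_\omega\ge1$ such that $(1+y)^\xi\le1+C_\omega y$ on $[0,1]$. Let $x=(q_a-\mu)^+$ and $t\le\lambda$. Then $\pi_a'\le((x+t)/\tau)^\xi$.

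If $x\ge C_\omega\lambda$, we obtain $\pi_a'-\pi_a\le C_\omega t\pi_a/x\le t\pi_a/\lambda$. Otherwise $t\pi_a'\le\lambda(2C_\omega\lambda/\tau)^\xi$, which is at most $\eta$ when $\lambda=c_\omega\tau^{1/\omega}\eta^{1-1/\omega}$ with $c_\omega$ sufficiently small. This $\lambda$ is therefore admissible.

*Upper bound.* Let $\lambda\le2\tau$ be admissible, and put $y=(\lambda/(2\tau))^\xi$. At
$$q=\big(0,\ \lambda/2,\ \tau(1-y)^{\omega-1},\ 0,\dots,0\big),$$
we have $\mu=0$ and $\pi=(0,y,1-y,0,\dots,0)$. Increase $q_1$ by $\lambda$, and let $\mu'\ge0$ be the new normalizing constant.

If $\mu'\le\lambda/2$, then $\pi_1'\ge y$. Otherwise $\pi_2'=0$, $\pi_3'\le1-y$, and all later coordinates vanish, so again $\pi'_1\ge y$. Condition (2) gives $y\le\eta/\lambda$, that is,
$$\lambda\le(2\tau)^{1/\omega}\eta^{1-1/\omega}<2\tau.$$
By Lemma 1, no larger $\lambda$ is admissible.

Each of these estimates changes by at most a constant factor when $H$ is rescaled by a constant. Substituting them into Theorem 2 proves the corollary. ∎

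## G Proof of Theorem 4

Put $L=H/12$, $\delta=384\varepsilon/L$, and $x_0=144\delta$. Take $H$ large enough that $\delta\le1$ and $L\ge4$. Call step $k$ *hot* if $g_k(x_0)\le x_0/8$, and *cold* otherwise. By (4),
$$g_k(x)\le\frac x8+\frac{x^2}{2x_0}\quad(k\text{ hot},\ x\ge0),\qquad g_k(x)\ge\frac{x^+-x_0}8\quad(k\text{ cold},\ x\in\mathbb R).\tag{13}$$
We use two MDPs, each started at its own $Q^*$. Hot steps cause underestimation in the first, and cold steps cause overestimation in the second. Unused states are absorbing with reward zero.

**A deterministic gap.** At a state $s$, let both actions return to $s$, with rewards $1$ and $1-\delta$. Then $Q^*(s,\cdot)=(H,H-\delta)$, and both entries remain in $[H(1-\delta),H]$.

Let $D_k=Q_k(s,1)-Q_k(s,2)$. While $D_k\ge0$, the backup equals $v=Q_k(s,1)-yD_k$ for some $y\in[0,1/2]$. Put $\delta'=1-v/H\in[0,\delta]$. An update of action 1 or action 2 changes $D_k$ to
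$$(1-\alpha_ky)D_k+\alpha_k\delta'\qquad\text{or}\qquad(1-\alpha_k(1-y))D_k+\alpha_k(\delta-\delta'),$$
respectively. Hence $D_k\ge0$ for all $k$. Its conditional mean increment is $\beta_k(\delta-D_k)$, so $\mathbb ED_k=\delta$. Moreover,
$$\mathbb E[D_{k+1}^2\mid\mathcal F_k]-D_k^2\le\beta_k\big(-\tfrac34D_k^2+4\delta D_k+2\delta^2\big)\le\beta_k\big(-\tfrac12D_k^2+18\delta^2\big),$$
which gives $\mathbb ED_k^2\le36\delta^2$. It follows that $\mathbb Eg_k(D_k)\le\delta/2$ at every step. By (13), $\mathbb Eg_k(D_k)\le\delta/4$ at hot steps.

Let $A_k$ be the expectation of $Q^*(s,b)-Q_k(s,b)$, averaged over the two actions. Then $A_0=0$ and
$$A_{k+1}=(1-\beta_k/H)A_k+\gamma\beta_k\big(\delta/2-\mathbb Eg_k(D_k)\big).\tag{14}$$
In particular, $A_k\ge0$.

**A noisy tie.** Use the states $s,\top,\bot$ and the rewards from Lemma 8. Let both actions move from $s$ to each of $\top$ and $\bot$ with probability $p=1/H$, and otherwise stay. Then $Q^*(s,\cdot)=(H/2,H/2)$, and $\rho=1-\gamma(1-2/H)\le1/(4L)$.

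Let $Z_k=Q_k(s,1)-Q_k(s,2)$. Let $A_k'$ be the expectation of $Q_k(s,b)-Q^*(s,b)$, averaged over the two actions. Then $A_0'=0$ and
$$A'_{k+1}=(1-\rho\beta_k)A'_k+(1-\rho)\beta_k\,\mathbb Eg_k(Z_k),\qquad\mathbb E[Z_{k+1}\mid\mathcal F_k]=(1-\beta_k)Z_k.\tag{15}$$
In particular, $A_k'\ge0$ and $\mathbb EZ_k=0$.

**Combining the two MDPs.** Accuracy gives $\sum_kc_kA_k\le\varepsilon$ and $\sum_kc_kA_k'\le\varepsilon$. Lemma 6 applies with $\pi=(1/2,1/2)$. Hence some index, which we again call $T$, satisfies
$$(H-\Sigma_T)^++A_T+A_T'\le3\varepsilon.$$
Form the window $\mathcal W$. By (7) and (14), its hot steps have mass at most $48\varepsilon/\delta=L/8$.

In the second MDP, let $j$ be recent for $k$. The outcomes $(s,1,\top)$ and $(s,1,\bot)$ give values of $\mathbb E[Z_k\mid\mathcal F_{j+1}]$ that differ by at least $\alpha_j\gamma H/2$. Lemma 7 therefore applies with $J=H/8$. Since $\phi_k\le1$, the cold steps of $\mathcal W$ satisfy $\sum\beta_k\phi_k\ge L/8$. By (7), (13), and (15),
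$$3\varepsilon\ge A'_T\ge\frac14\sum_{k\in\mathcal W\text{ cold}}\beta_k\,\mathbb Eg_k(Z_k)\ge\frac1{32}\left[\frac{LH}{1024}\min\Big\{\frac1H,\sqrt{\frac{nL}{4HT}}\Big\}-2Lx_0\right].$$

The product $Lx_0$ is an absolute multiple of $\varepsilon$, and $L=H/12$. Thus $\min\{H,\ H^2\sqrt{n/T}\}\le C_2\varepsilon$ for an absolute constant $C_2$. When $H>C_2$, this forces $T\ge nH^4/(C_2\varepsilon)^2$. ∎
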